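# The Price of Withheld Contexts in Hypothesis Transfer for Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypothesis transfer gives a new linear bandit the parameters of earlier ones, but not the contexts on which they were trained. We ask how much regret this restriction costs. In our setting, learners solve $d$-dimensional tasks with a common parameter one after another, for $T$ rounds in total, and each adds a model of $B$ bits to a public library. Up to logarithmic factors, the minimax regret is the regret $d\sqrt T$ of full data sharing plus the cost of solving the $\lceil d^2/B\rceil$ longest tasks from scratch. This holds whenever those tasks last at least $d^3$ rounds and $B$ bits can store two parameter vectors. The upper bound is attained by a variant of LinUCB that rebuilds its confidence ellipsoid from the disagreement between pairs of published hypotheses. The lower bound holds for every encoding of the models. We also give a fixed distribution over tasks under which $d^2/B$ independently trained sources do not improve the target's regret rate, although the data of any five of them determine the parameter.

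**Keywords:** Linear Bandits · Hypothesis Transfer · Minimax Regret · Biased Regularization

## 1 Introduction

A linear bandit algorithm such as LinUCB [1] maintains two objects. Its parameter estimate predicts rewards, and its design matrix records the directions in which these predictions can be trusted. A learner who inherits both from an earlier task with the same parameter can continue as if the two tasks were one.

Bilaj, Dhouib and Maghsudi [5] proposed to pass on only the estimate, since source contexts may be confidential or too large to keep. Their learner combines any number of source hypotheses, and their regret bounds improve when a source is close to the target parameter. They also suggest reusing each past estimate as a source for later tasks. However, a source trained on other contexts can be accurate in some directions and wrong in others, and its parameter does not say which. This raises a question that, to our knowledge, has not been studied: *as a library of source hypotheses grows, how much regret is lost because the contexts behind them are missing?*

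We answer it in the case most favourable to transfer, where all tasks share one parameter. The loss is a one-time fee of about $d$ tasks solved from scratch. For $m$ tasks of length $n\ge d^3$, with two parameter vectors published per task, the minimax regret is as follows, up to logarithmic factors.

| Number of tasks | No transfer | **Hypotheses only** | All data shared |
|---|---|---|---|
| $m\le d$ | $md\sqrt n$ | $md\sqrt n$ | $d\sqrt{mn}$ |
| $d\le m\le d^2$ | $md\sqrt n$ | $d^2\sqrt n$ | $d\sqrt{mn}$ |
| $m\ge d^2$ | $md\sqrt n$ | $d\sqrt{mn}$ | $d\sqrt{mn}$ |

Thus hypotheses can be worthless for about $d$ tasks, the total regret then stalls, and from $d^2$ tasks onward they match full data sharing. Our theorems give the rate for unequal task lengths and for every larger model size. The algorithm publishes only ridge estimates and works for arbitrary, adaptively chosen action sets.

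Section 2 reviews earlier work and Section 3 defines the setting. Section 4 presents the algorithm and Section 5 the lower bounds. The proofs follow in the appendix.

## 2 Related Work

**Transfer for linear bandits.** Multi-task methods [20] and recent offline-to-online methods [6, 10] use the source data or its design matrix. Cutkosky et al. [7] study hints in the form of actions on the unit ball. The closest work is [5], from which we take the hypothesis-only setting and regularization towards a source (see also [16]). These works bound the benefit of a given source, rather than the loss from withholding its contexts.

**Limited communication.** For arbitrary changing action sets, the federated algorithms of [12, 22] exchange $d\times d$ matrices. Sketching reduces such costs [15, 23], but the guarantee of [15] degrades with the discarded part of the spectrum. Our bound needs no spectral assumption. Communication linear in $d$ per agent suffices for stochastic contexts or a common action set, with matching lower bounds [2, 19]. In [11], each agent plays one round and sends $O(d)$ bits. In our setting the same order of bits, up to a logarithm, must summarize an entire task. Dagan et al. [8] prove that two-party linear regression needs $\Omega(d^2)$ bits, and Vempala et al. [21] solve distributed linear systems by exchanging random combinations of equations. These results concern one solution to one system. We need every task in a long sequence to stay hard.

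**Techniques.** Measuring uncertainty by retraining on perturbed rewards is the idea of ensemble sampling [13, 18] and of the bonuses in [3]. Those methods keep training an ensemble on all the data, whereas each of our pairs is trained once. Our confidence bound uses the method of mixtures [1]. Our lower bound uses the superadditivity of information, as in direct-sum arguments [4], along with Kaufman's Fourier method for random projections [14] and Glaeser's inequality [9].

## 3 Problem Formulation

There are $m$ consecutive tasks of known lengths $n_1,\dots,n_m$. We write $n_{(1)}\ge\dots\ge n_{(m)}$ for the sorted lengths, $T=\sum_j n_j$ and $L=\log(2T)$. We assume $d\ge16$ and $T\ge d^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\|x\|_A^2=x^\top Ax$.

All tasks share an unknown $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le1$. In round $k$ the environment offers a nonempty compact subset $\mathcal X_k$ of the unit ball. As in [1], it may depend on the whole past and on $\theta^*$. The current learner picks $x_k\in\mathcal X_k$ and observes $r(k)=x_k^\top\theta^*+\epsilon_k$, with independent standard Gaussian noise $\epsilon_k$. The upper bound only needs conditionally 1-subgaussian noise.

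Each task has its own learner, who may randomize privately. Learner $j$ reads the *library* $Z_1,\dots,Z_{j-1}$, plays its task, and publishes a model $Z_j\in\{0,1\}^B$. Nothing else passes between learners. We count bits because one real number of unlimited precision could encode a whole data set. A parameter vector of polynomial precision takes $O(dL)$ bits.

The pseudo-regret and its minimax value are

$$R(T)=\sum_{k=1}^T\max_{x\in\mathcal X_k}(x-x_k)^\top\theta^*,\qquad \mathfrak R=\inf_{\text{learners}}\ \sup_{\theta^*,\ \text{environment}}\mathbb E\,R(T).$$

Without any restriction on sharing, the minimax regret is $d\sqrt T$ up to logarithmic factors [1, 17].

## 4 Linear Bandits with Paired Hypotheses

From the library, each learner computes a source model $\theta_S$ and a source matrix $A_S\succeq I$. Given its own contexts $D$ (as rows) and rewards $y$, it uses the biased ridge estimate

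$$\hat\theta(y)=\operatorname*{arg\,min}_\theta\ \|D\theta-y\|^2+\|\theta-\theta_S\|_{A_S}^2=A^{-1}(A_S\theta_S+D^\top y),\qquad A=A_S+D^\top D,$$

and the index

$$\mathrm{UCB}(x)=x^\top\hat\theta(y)+\gamma\|x\|_{A^{-1}},\qquad \gamma=42\sqrt d\,L.\tag{1}$$

### 4.1 Library Update Strategy

The learner publishes its estimate together with a twin trained on perturbed rewards:

$$\theta=[\hat\theta(y)],\qquad \theta'=[\hat\theta(y+z)],\qquad z\sim\mathcal N(0,I).\tag{2}$$

Here $[\cdot]$ rounds each coordinate to the nearest multiple of $\beta/\sqrt d$ in $[-K,K]$, where $K=1+\gamma+T$ and $\beta=1/(6KT^3)$. The rounding error is at most $\beta$ for vectors of norm at most $K$. A pair, with one bit to mark its presence, takes at most $C_0dL$ bits for an absolute constant $C_0\ge1$.

A reader of the pair $(\theta,\theta')$ updates

$$u=A_S(\theta'-\theta),\qquad A_S\leftarrow A_S+\frac{uu^\top}{16L},\qquad \theta_S\leftarrow\theta.\tag{3}$$

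The disagreement $u$ stands in for the missing contexts. The added matrix is generally not below $D^\top D$ in the semidefinite order, but it need not be. The comparison only has to hold along the error $\hat\theta(y)-\theta^*$, a single vector that is independent of $z$.

**Algorithm 1 (Paired LinUCB, with at most $s$ pairs per task).**

1. Set $\theta_S=0$ and $A_S=I$. Apply (3) to every pair in the library, in order.
2. While the task is not over, repeat the following at most $s$ times.
   - Start with empty $D$ and $y$. In each round, maximize (1) over $\mathcal X_k$ and append the observation. Stop once $\operatorname{tr}(A_S^{-1}D^\top D)\ge1$ or the task ends. We call these rounds a *segment*.
   - Draw $z$, publish the pair (2), and apply (3).
3. If rounds remain, play them with classic LinUCB from scratch, with failure probability $T^{-2}$.

### 4.2 Analysis

**Theorem 1.** *Algorithm 1 publishes at most $C_0sdL$ bits per task. In every environment, with probability at least $1-4/T$,*

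$$R(T)\le CdL^2\sqrt T+CdL\sum_{j\le\min\{m,\ CdL^2/s\}}\sqrt{n_{(j)}}.$$

The first term is the rate of full data sharing. The second counts the tasks that reach step 3. On average, a segment that reaches the trace threshold raises $\log\det A_S$ by order $1/L$, and this quantity never exceeds $2dL$. Hence only $O(dL^2)$ segments reach the threshold, however many tasks there are.

## 5 Limits of Transfer from Multiple Sources

We now show that the second term is necessary, whatever the learners publish and however they combine it. Let

$$N=\min\{m,\lceil d^2/B\rceil\}.$$

**Theorem 2.** *For $B\ge d$,*

$$\mathfrak R\ge c\,d\sqrt T+c\sum_{j=1}^N\min\Big\{d\sqrt{n_{(j)}},\ \frac{n_{(j)}}{\sqrt d}\Big\}.$$

*The environments used in the proof keep the action set fixed within each task.*

The environment draws about $d/4$ decoy parameters from the posterior given the library. It then offers actions whose rewards are the same under the truth and under every decoy. A published model must describe all these candidates equally well, so it carries only $O(B/d)$ bits about the true one. The main difficulty is to show that such a task is still hard, since its action set is itself informative.

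**Corollary 1.** *If $B\ge C_0dL$ and $n_{(N)}\ge d^3$, then*

$$c\Big(d\sqrt T+d\sum_{j=1}^N\sqrt{n_{(j)}}\Big)\le\mathfrak R\le CL^4\Big(d\sqrt T+d\sum_{j=1}^N\sqrt{n_{(j)}}\Big).$$

For the upper bound, take $s=\lfloor B/(C_0dL)\rfloor$. The sum in Theorem 1 then has at most $CL^3N$ terms, and the failure event adds at most $8$ to the expectation. Equal lengths and $s=1$ give the table in Section 1. There, the ratio to full data sharing peaks at about $\sqrt d$ when $m=d$.

### 5.1 Independently Trained Sources

In the experiments of [5], sources are prepared separately and then given to a target. For separately trained sources, the hard tasks can be drawn in advance.

**Theorem 3.** *Let $MB\le d^2$ and $n\ge d^2$. There is a distribution over $\theta^*$, $M$ source action sets and one target action set, not depending on the learners, with the following properties.*

1. *Suppose each source is told the exact mean rewards of all its actions and publishes $B$ bits without reading the other models. Then every target learner that reads all $M$ models has expected regret at least $cd\sqrt n$ over $n$ rounds.*
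2. *A target learner given the action sets and mean rewards of any five sources can identify $\theta^*$ almost surely, and so has zero regret.*

All these sources have the target's parameter and unlimited data. Still, about $d$ of their hypotheses leave the worst-case rate unchanged, under convex weights, biased regularization or any other rule.

## 6 Discussion and Outlook

Withholding contexts delays transfer by about $d^2/B$ tasks and otherwise costs only logarithmic factors. Two ordinary ridge estimates per task are enough to recover the rate of full data sharing in the long run.

Several questions remain open. Our bounds need not match for tasks shorter than $d^3$ rounds. The environment in Theorem 2 reads the library, and we do not know the rate when learners build on each other but all tasks are fixed in advance. The lower bounds also apply to any model that allows the parameters to differ between tasks, but Theorem 1 does not cover that case. Finally, a pair of hypotheses reveals one random combination of the contexts, so we claim no formal privacy guarantee.

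## Appendix A. Proof of Theorem 1

Number the segments $i=1,2,\dots$ across all tasks. There are at most $T$ of them. Let $A_{i-1}$ be the source matrix during segment $i$, and $u_i$ the vector used in its update (3). With $D$ and $y$ taken at the end of the segment, put

$$V_i=D^\top D,\qquad \tau_i=\operatorname{tr}(A_{i-1}^{-1}V_i),\qquad e_i=\hat\theta(y)-\theta^*,$$

$$\bar u_i=A_{i-1}\big(\hat\theta(y+z)-\hat\theta(y)\big),\qquad Q_i=\|\bar u_i\|^2_{A_{i-1}^{-1}}.$$

Each round adds at most $1$ to the trace, so $\tau_i\le2$.

We track the potential $\Phi=\|\hat\theta-\theta^*\|_A^2$. For a round $k$ inside a segment, let $\xi_k$ be the increase of $\Phi$ caused by its observation. Let $\lambda_k=\|x_k\|_{A^{-1}}^2$, with $A$ taken before that observation. The $\lambda_k$ of segment $i$ sum to at most $\tau_i$. Set $\xi_k=\lambda_k=0$ outside segments.

**Lemma 1.** *With probability at least $1-1/(2T)$, we have $\sum_{k\le t}\xi_k\le\sum_{k\le t}\lambda_k+2L$ for all $t$.*

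*Proof.* The observation adds $x_k\epsilon_k$ to $A(\hat\theta-\theta^*)$ and $x_kx_k^\top$ to $A$. Let $a=x_k^\top(\hat\theta-\theta^*)$ before the observation. The Sherman–Morrison formula gives

$$\xi_k=\frac{2a\epsilon_k+\lambda_k\epsilon_k^2-a^2}{1+\lambda_k}.$$

A Gaussian integral then shows that

$$(1+\lambda_k)^{-1/2}e^{\xi_k/2}=\mathbb E_{g\sim\mathcal N(a,\lambda_k)}\,e^{g\epsilon_k-g^2/2}.$$

The right side has conditional mean at most $1$. The product of these factors is therefore a nonnegative supermartingale. Apply Ville's inequality at level $e^L$ and use $\log(1+\lambda)\le\lambda$. ∎

**Lemma 2.** *With probability at least $1-5/(2T)$, the following hold for all $i$:*

- *(a) $(\bar u_i^\top e_i)^2\le4L\|e_i\|_{V_i}^2$;*
- *(b) $Q_i\le16L$;*
- *(c) $\sum_{l\le i}\|\bar u_l\|^2\le T^2$;*
- *(d) $\sum_{l\le i}\tau_l\le13\big(L+\sum_{l\le i}Q_l\big)$.*

*Proof.* Condition on everything before the draw of $z$ in segment $i$. This fixes $e_i$ and $W=A_{i-1}^{-1/2}V_iA_{i-1}^{-1/2}$, and

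$$A_{i-1}^{-1/2}\bar u_i\sim\mathcal N\big(0,\ W(I+W)^{-2}\big).$$

Since $\operatorname{tr}W=\tau_i\le2$, this covariance lies between $W/9$ and $W$. Let $\mu_1,\dots,\mu_d$ be its eigenvalues.

The covariance of $\bar u_i$ is at most $V_i$, so (a) fails with probability at most $2e^{-2L}=1/(2T^2)$. Next,

$$\mathbb Ee^{Q_i/8}=\prod_j(1-\mu_j/4)^{-1/2}\le\sqrt2,$$

so (b) fails with probability at most $\sqrt2e^{-2L}$. After a union bound, each of (a) and (b) fails with probability at most $1/(2T)$.

Since $\mathbb E\sum_l\|\bar u_l\|^2\le\mathbb E\sum_l\operatorname{tr}V_l\le T$, claim (c) fails with probability at most $1/T$. Finally,

$$\mathbb Ee^{-Q_i}=\prod_j(1+2\mu_j)^{-1/2}\le(1+2\tau_i/9)^{-1/2}\le e^{-\tau_i/13}.$$

Ville's inequality for $\exp\sum_{l\le i}(\tau_l/13-Q_l)$ shows that (d) fails with probability at most $1/(2T)$. ∎

*Proof of Theorem 1.* Assume the events of both lemmas. We prove by induction on $i$ that $\Phi\le\gamma^2$ throughout segments $1,\dots,i$. The claim is empty for $i=0$. Suppose it holds for $i$.

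For $l\le i$ we have $\|e_l\|\le\gamma$, and $\|A_{l-1}^{-1}\bar u_l\|\le T$ by (c). Both vectors rounded in (2) thus have norm at most $K$. Hence

$$u_l=\bar u_l+A_{l-1}\zeta_l\qquad\text{with }\|\zeta_l\|\le2\beta.$$

By (c) and induction on $l$,

$$\|A_l\|\le1+\tfrac18\big(T^2+4\beta^2T^5\big)\le T^2\qquad(l\le i).\tag{4}$$

*An update raises $\Phi$ by at most $1/T$.* By (a) and (4),

$$\frac{(u_l^\top e_l)^2}{16L}\le\frac12\|e_l\|_{V_l}^2+\frac{(2\beta T^2K)^2}{8L}\le\|e_l\|_{V_l}^2+\frac1{2T}.$$

So $\|e_l\|_{A_l}^2\le\|e_l\|_{A_{l-1}+V_l}^2+1/(2T)$. Rounding the new source model adds at most $T^2(2K\beta+\beta^2)\le1/(2T)$.

*The traces have a bounded sum.* We have

$$\|u_l\|_{A_{l-1}^{-1}}^2\ge Q_l/2-\|\zeta_l\|_{A_{l-1}}^2\ge Q_l/2-1/T.$$

Use (4), then (b) together with $\log(1+t)\ge t/2$ on $[0,1]$:

$$2dL\ge\log\det A_i=\sum_{l\le i}\log\Big(1+\frac{\|u_l\|_{A_{l-1}^{-1}}^2}{16L}\Big)\ge\sum_{l\le i}\frac{Q_l/2-1/T}{32L}.$$

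Hence $\sum_{l\le i}Q_l\le128dL^2+2$, and (d) gives

$$\sum_{l\le i}\tau_l\le1703\,dL^2.\tag{5}$$

*The induction step.* Initially $\Phi=\|\theta^*\|^2\le1$, and the updates add at most $1$ in total. By Lemma 1, (5) and $\tau_{i+1}\le2$, throughout segment $i+1$ we have

$$\Phi\le2+(1703\,dL^2+2)+2L\le\gamma^2.$$

This completes the induction, so (5) also holds for the sum over all segments.

*The regret.* In a segment round, $|x^\top(\hat\theta-\theta^*)|\le\gamma\|x\|_{A^{-1}}$ for all $x$. Maximizing (1) therefore costs at most $2\gamma\sqrt{\lambda_k}$. By Cauchy–Schwarz and (5), these rounds cost at most $2\gamma\sqrt{1703\,dL^2T}\le CdL^2\sqrt T$ in total.

A task that reaches step 3 contains $s$ segments with $\tau_l\ge1$. By (5), there are at most $1703\,dL^2/s$ such tasks. Classic LinUCB has regret at most $CdL\sqrt n$ over $n\le T$ rounds with probability at least $1-T^{-2}$ [1, Theorem 3]. A union bound over the $m\le T$ tasks finishes the proof. ∎

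## Appendix B. Proof of Theorem 2

Let $p=d-1$ and $h=\lfloor d/4\rfloor$, so that $h\ge d/5$ and $h+1\ge d/4$. Let $\pi_0$ be the uniform distribution on the unit ball of $\mathbb R^p$. We draw $\phi\sim\pi_0$ and set

$$\theta^*=(\phi,1)/\sqrt2.$$

Call a probability distribution $\nu$ *spread* if $\nu\le e^{17d}\pi_0$. Mutual information is measured in nats.

**Lemma 3.** *Let $\Pi$ be a discrete random variable with $I(\phi;\Pi)\le3.5d$. There is a $\{0,1\}$-valued function $F$ of $(\phi,\Pi)$ such that $\mathbb P(F=1)\ge1/2$ and the law of $\phi$ given $\Pi$ and $F=1$ is spread.*

*Proof.* Let $\pi$ be the law of $\phi$ given $\Pi$, and let $\mathcal G=\{d\pi/d\pi_0\le e^{16d}\}$. Since $t\log t\ge-1$, the positive part of $\log\frac{d\pi}{d\pi_0}(\phi)$ has mean at most $I(\phi;\Pi)+1\le4d$. Markov's inequality gives $\mathbb E\pi(\mathcal G)\ge3/4$.

Set $F=1$ exactly when $\phi\in\mathcal G$ and $\pi(\mathcal G)\ge1/2$. Then $\mathbb P(F=1)\ge\mathbb E[2\pi(\mathcal G)-1]\ge1/2$. On this event the conditional law is $\pi(\cdot\mid\mathcal G)\le2e^{16d}\pi_0$. ∎

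A spread distribution can be very irregular. The next lemma shows that its random projections are smooth.

**Lemma 4.** *Let $\nu$ be spread, and let $\Gamma\in\mathbb R^{2h\times p}$ have independent standard Gaussian entries. For given $\Gamma$, let $f_\Gamma$ be the density of $\Gamma\phi$ under $\phi\sim\nu$. Then $\sqrt{f_\Gamma}\in W^{1,2}(\mathbb R^{2h})$ almost surely, and*

$$\mathbb E\int\big\|\nabla\sqrt{f_\Gamma}\big\|^2\le C_1h$$

*for an absolute constant $C_1\ge1$.*

*Proof.* By symmetry it suffices to treat the first partial derivative. Let $g$ be the first row of $\Gamma$, and condition on the matrix $\Gamma'$ of the other rows. Its kernel has dimension $q=d-2h\ge d/2\ge8$. Let $\phi'$ be a conditionally independent copy of $\phi$ given $\Gamma'\phi$, and put $\Lambda=\|\phi-\phi'\|\le2$.

*Step 1: the copies are rarely close.* Let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$. Let $\alpha$ be the component of $\phi$ orthogonal to $\ker\Gamma'$, with density $\mu$. Given $\alpha$, the other component has density at most $e^{17d}/(\omega_p\mu(\alpha))$. Integrating over $\|\alpha\|\le1$ yields

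$$\mathbb P(\Lambda\le t)\le e^{17d}\,\frac{\omega_q\,\omega_{p-q}}{\omega_p}\,t^q\le e^{18d}t^q\le(e^{36}t)^q.$$

Here $\omega_q\omega_{p-q}\le2^{p/2}\omega_p$, because the product of the two unit balls lies in a ball of radius $\sqrt2$. Thus $\mathbb P(\Lambda\le t)\le(e^{36}t)^8$ for all $t$, and $\mathbb E\Lambda^{-7}\le C$.

*Step 2: the conditional density is smooth.* Let $f$ be the density of $Y=g^\top\phi$ given $g$ and $\Gamma'\phi$, and put $Y'=g^\top\phi'$. For $a\in\{0,2\}$, let $f_a(w)=w^af(w)$. Its Fourier transform satisfies

$$\mathbb E|\hat f_a(t)|^2=\mathbb E\big[Y^aY'^ae^{\mathrm it(Y-Y')}\big].$$

Condition on $\phi$ and $\phi'$. Then $(Y,Y')$ is centered Gaussian with variances at most $1$, and $G=(Y-Y')/\Lambda$ is standard Gaussian. So $\mathbb E[Y^aY'^a\mid G]$ is a polynomial in $G$ of degree at most $4$, with coefficients bounded by an absolute constant. For $j\le4$ we have $|\mathbb E\,G^je^{\mathrm it\Lambda G}|\le Ce^{-t^2\Lambda^2/4}$. Hence

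$$\mathbb E\int(1+t^2)^3|\hat f_a(t)|^2\,dt\le C\,\mathbb E\Lambda^{-7}\le C.$$

By Cauchy–Schwarz, $\mathbb E\int(1+t^2)|\hat f_a(t)|\,dt\le C$. Fourier inversion shows that $f_a$ is almost surely twice continuously differentiable, and that $M_a=\|f_a\|_\infty+\|f_a''\|_\infty$ has mean at most $C$.

*Step 3: taking square roots.* A nonnegative $C^2$ function $\psi$ on $\mathbb R$ satisfies $\psi'^2\le2\psi\|\psi''\|_\infty$, since its quadratic Taylor upper bound is nonnegative. So $\sqrt\psi$ is Lipschitz with constant $(\|\psi''\|_\infty/2)^{1/2}$. Apply this to $f_0=f$ and to $f_2$, noting that $\sqrt{f_2}=|w|\sqrt f$. Almost everywhere,

$$(1+w^2)\big((\sqrt f)'(w)\big)^2\le3(M_0+M_2).$$

Therefore $\mathbb E\int((\sqrt f)')^2\le C$. The density $f_\Gamma$ is $f$ times the density of $\Gamma'\phi$. By Fubini's theorem, $\sqrt{f_\Gamma}$ has a weak first partial derivative with $\mathbb E\int(\partial_1\sqrt{f_\Gamma})^2\le C$. Sum over the $2h$ coordinates. ∎

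**The hard task.** Its parameters are a distribution $\nu$, a number of decoys $\ell\in\{0,\dots,h\}$, and a gap $\Delta$ with

$$0<\Delta\le\frac\rho{7d},\qquad\text{where }\rho=\frac1{12\sqrt{C_1(\ell+1)}}.$$

Given $\phi_0=\phi$, we generate $\mathrm{Task}(\nu,\ell,\Delta)$ as follows, using fresh randomness.

1. Draw a standard Gaussian $\Gamma\in\mathbb R^{2h\times p}$ conditioned on $\|\Gamma\|\le4\sqrt d$. This event has probability at least $1/2$, because the unconditioned norm has mean at most $2\sqrt d$.
2. Draw independent decoys $\phi_1,\dots,\phi_\ell\sim\nu$. Put $w_l=\Gamma\phi_l$ and $E=\operatorname{span}\{w_l-w_0:1\le l\le\ell\}$.
3. Let $O\in\mathbb R^{h\times2h}$ have orthonormal rows orthogonal to $E$, chosen as a fixed measurable function of $E$.
4. Draw $\sigma$ uniformly from $\{\pm1\}^h$ and put $b=Ow_0-\rho\sigma$.
5. In every round, offer the actions

$$x_a=\frac{\sqrt2\,\Delta}{\rho}\big(\Gamma^\top O^\top a,\ -a^\top b\big),\qquad a\in\{\pm1\}^h.$$

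Since $\|b\|\le5\sqrt d$, we have $\|x_a\|\le9\sqrt{2hd}\,\Delta/\rho\le1$. The actions are almost surely distinct, and

$$x_a^\top\theta^*=\Delta\,a^\top\sigma.\tag{6}$$

**Lemma 5.** *Let $\phi\sim\nu$. Let $Z\in\{0,1\}^B$ be computed from the action set of $\mathrm{Task}(\nu,\ell,\Delta)$, its mean rewards, and independent randomness. Then $I(\phi;Z)\le B\log2/(\ell+1)$.*

*Proof.* The space $E$ and the vector $Ow_0=\dots=Ow_\ell$ are unchanged by permuting $\phi_0,\dots,\phi_\ell$. So are the action set and the mean rewards (6). Hence all pairs $(\phi_l,Z)$ have the same law. The $\phi_l$ are independent, so

$$(\ell+1)\,I(\phi_0;Z)=\sum_{l=0}^\ell I(\phi_l;Z)\le I(\phi_0,\dots,\phi_\ell;Z)\le B\log2.\qquad∎$$

**Lemma 6.** *Let $\nu$ be spread, $\phi\sim\nu$ and $\Delta\le1/(4\sqrt n)$. Every learner has expected regret at least $\Delta nh/2$ over $n$ rounds of $\mathrm{Task}(\nu,\ell,\Delta)$.*

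*Proof.* We reveal to the learner $X=(\Gamma,v,\tilde w)$, where $v=(w_l-w_0)_{l=1}^\ell$ and $\tilde w=w_0-\rho O^\top\sigma$. This determines $O$, $b=O\tilde w$, and all the actions. Define

$$\Psi(w,v)=\sqrt{f_\Gamma(w)}\prod_{l=1}^\ell\sqrt{f_\Gamma(w+v_l)}.$$

The matrix $O$ depends only on $v$. Given $\Gamma$ and $\sigma$, the pair $(\tilde w,v)$ thus has density $\Psi(\tilde w+\rho O^\top\sigma,v)^2$.

Let $\sigma^i$ be $\sigma$ with its $i$-th sign flipped, and let $o_i$ be the $i$-th row of $O$. For each $v$, the flip translates the first argument of $\Psi$ by $\pm2\rho o_i$. Let $H_i$ be the $L^2$ distance between the square roots of the densities under $\sigma$ and $\sigma^i$. The translation inequality for $W^{1,2}$ functions gives

$$\sum_{i=1}^hH_i^2\le4\rho^2\sum_{i=1}^h\int(o_i^\top\nabla_w\Psi)^2\le4\rho^2\int\|\nabla_w\Psi\|^2=4\rho^2(\ell+1)\int\big\|\nabla\sqrt{f_\Gamma}\big\|^2.$$

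In the last step the cross terms vanish, because $\int\sqrt{f_\Gamma}\,\nabla\sqrt{f_\Gamma}=0$.

Conditioning on $\|\Gamma\|\le4\sqrt d$ at most doubles the bound of Lemma 4. So

$$\mathbb E\sum_iH_i^2\le8\rho^2(\ell+1)C_1h=h/18.$$

Total variation is at most $H_i$. By Cauchy–Schwarz, the total variation between the laws of $X$ under $\sigma$ and $\sigma^i$ is at most $1/4$ on average over $i$.

Given $X$, equation (6) shows that the flip changes each mean reward by $2\Delta$. The Kullback–Leibler divergence between the two laws of the interaction is therefore at most $2n\Delta^2$. By Pinsker's inequality, their total variation is at most $\Delta\sqrt n\le1/4$.

Let $P_\sigma$ be the joint law of $X$ and the interaction. We have shown that $\sum_i\mathrm{TV}(P_\sigma,P_{\sigma^i})\le h/2$ for every $\sigma$. If $x_a$ is the action played in a given round, then

$$P_\sigma(a_i\ne\sigma_i)+P_{\sigma^i}(a_i\ne\sigma^i_i)\ge1-\mathrm{TV}(P_\sigma,P_{\sigma^i}).$$

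Sum over $i$ and average over $\sigma$. The expected number of wrong signs is at least $h/4$, and each costs $2\Delta$. ∎

*Proof of Theorem 2.* Fix the learners. The environment offers $\{0\}$ in all tasks except the $N$ longest. It keeps a record $\Pi$ of the published models and of the bits $F$ defined next.

Before one of the $N$ longest tasks, say task $j$, it applies Lemma 3 to the current record and computes $F$. If $F=0$, it offers $\{0\}$. If $F=1$, it offers $\mathrm{Task}(\nu,h,\Delta_j)$, where $\nu$ is the law of $\phi$ given $\Pi$ and $F=1$, and

$$\Delta_j=\min\Big\{\frac1{4\sqrt{n_j}},\ \frac\rho{7d}\Big\}.$$

We check by induction that Lemma 3 applies. A model trained on the action set $\{0\}$ is independent of $\phi$ given the record. Once the record is fixed, Lemma 5 applies to the model trained on a hard task. By the chain rule and $B\ge d$, each of the $N$ longest tasks therefore raises $I(\phi;\Pi)$ by at most

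$$\log2+\frac{B\log2}{h+1}\le\frac{5B\log2}{d}.$$

Fewer than $d^2/B$ such tasks precede task $j$. So $I(\phi;\Pi)\le5d\log2\le3.5d$, as required.

Learner $j$ sees the past only through $\Pi$. Apply Lemma 6 conditionally on $\Pi$ and $F=1$. Since $\rho\ge c/\sqrt d$, the expected regret in task $j$ is at least

$$\Delta_jn_jh/4\ge c\min\{d\sqrt{n_j},\ n_j/\sqrt d\}.$$

Summing gives the second term of the theorem on average over $\phi$, and hence for some fixed $\phi$.

For the first term, regard all learners as one policy and offer the unit ball in every round. By [17, Theorem 24.2], if $d\le2T$, every policy has regret at least $d\sqrt T/(16\sqrt3)$ for some parameter of squared norm $d^2/(48T)$. That norm is at most $1$ here. The larger of the two lower bounds is at least half their sum. ∎

## Appendix C. Proof of Theorem 3

Draw $\phi\sim\pi_0$ as in Appendix B. Given $\phi$, the sources receive independent copies of $\mathrm{Task}(\pi_0,h,\Delta)$ with the largest permitted gap. The target receives an independent task with $\ell=0$ and $\Delta=\min\{1/(4\sqrt n),\rho/(7d)\}$. A task without decoys does not depend on $\nu$, so nothing in this distribution depends on the learners.

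The models are conditionally independent given $\phi$. By Lemma 5,

$$I(\phi;Z_1,\dots,Z_M)\le\sum_{j=1}^MI(\phi;Z_j)\le\frac{4MB\log2}{d}\le3.5d.$$

Apply Lemma 3 with $\Pi=(Z_1,\dots,Z_M)$, and then Lemma 6 conditionally on $\Pi$ and $F=1$. For $\ell=0$, $\rho$ is an absolute constant. The target's expected regret is thus at least

$$\Delta nh/4\ge c\min\{d\sqrt n,\ n\}=cd\sqrt n.$$

This proves the first claim.

For the second, a parameter $(\phi',1)/\sqrt2$ has the same mean rewards as $\theta^*$ on a source task exactly when $\phi'-\phi\in\ker(O\Gamma)$. Almost surely,

$$\ker(O\Gamma)=\ker\Gamma+\operatorname{span}\{\phi_l-\phi:1\le l\le h\},$$

which has codimension $h$. The subspace $\ker\Gamma$ is uniformly distributed, and the decoys are independent of it and have a density. Given $\phi$, the kernels for different sources are therefore independent, with laws that are absolutely continuous with respect to the invariant measure on the Grassmannian. Since $5h\ge p$, any five of them almost surely intersect in $\{0\}$. ∎
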